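\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\bM}{\overline{\mathcal M}}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}
\newcommand{\N}{\mathsf N}
\newcommand{\xs}{x_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Online Inference for Averaged Riemannian Stochastic Gradient Descent\\ with an Over-Specified Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
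Existing inference for averaged Riemannian stochastic gradient descent (RSGD) requires the minimizer to lie on the manifold. For rank-$k$ matrices, this means that the rank must be known. If the true rank $r$ is smaller than $k$, the minimizer is a singular point of the closure of the manifold, the curvature near it is unbounded, and rank-constrained least squares has a non-Gaussian limit. We prove that the arithmetic average of the RSGD iterates is nevertheless asymptotically normal at rate $n^{-1/2}$ and centered at the minimizer, provided that the gradient noise is spread over enough columns. Its covariance is determined by a diffusion on the tangent cone. Online batch means estimate this covariance consistently, so the same confidence intervals are valid for every $r\le k$. In isotropic trace regression and matrix completion, the asymptotic risk is exactly the noise variance times the dimension of the manifold. Rank-constrained least squares is strictly worse when $r<k$, by a factor that tends to $2-r/k$ for large square matrices. For positive semidefinite matrices the conclusion is reversed: averaging loses the $n^{-1/2}$ rate, and coverage can tend to zero.
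\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns online inference for a low-rank matrix whose rank is known only through an upper bound. Let $1\le k<\min\{p,q\}$, let $\M$ be the manifold of $p\times q$ matrices of rank $k$, and let $\bM$ be its closure, the matrices of rank at most $k$. The target $\xs$ is a local solution of
\begin{equation}\label{eq:problem}
\min_{x\in\bM}F(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)],
\end{equation}
and independent samples $\xi_1,\xi_2,\ldots\sim\mathcal D$ arrive one at a time. Matrix completion and trace regression are standard examples.

In Euclidean space, the average of the stochastic gradient descent (SGD) iterates with step sizes $\gamma_n=\gamma n^{-\alpha}$, $\alpha\in(1/2,1)$, is asymptotically normal with covariance $A^{-1}SA^{-1}$. Here $A$ is the Hessian and $S$ is the covariance of the gradient noise \cite{Ruppert,PJ}. Batch means estimate this covariance online from the iterates \cite{Chen,Zhu}. Tripuraneni et al.\ \cite{TFBJ} carried the central limit theorem over to RSGD, and Guan, Jiang, and Na \cite{GJN} did the same for batch means. Both analyses linearize the algorithm in the tangent space at $\xs$ and show that the geometry contributes only higher-order errors.

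For \eqref{eq:problem}, these results require $\rank\xs=k$. A user who does not know the rank will usually choose $k$ too large. Then $\xs\notin\M$, and near $\xs$ the set $\bM$ is approximated by a nonconvex cone, with no tangent space in which to linearize. Even the offline least-squares estimator is no longer asymptotically normal. This leads to the following question.

\medskip
\textit{Do asymptotic normality and batch-means inference for averaged RSGD survive when the rank is over-specified?}
\medskip

We show that they do for rectangular matrices, and that they do not for positive semidefinite matrices. There are two difficulties. (i) The $k-r$ surplus singular values of the iterate have size $\sqrt{\gamma_n}$, so the radius of curvature is comparable to the fluctuations. The rescaled iterates therefore follow a nonlinear diffusion. Since $\sqrt{\gamma_n}\gg n^{-1/2}$, the mean of this diffusion must vanish, and the diffusion approximation must be accurate at a polynomial rate. (ii) The error of that approximation blows up near matrices of rank less than $k$. We prove that the gradient noise repels the iterates from these matrices, even where a single step exceeds the radius of curvature.

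\medskip\noindent\textbf{Main contributions.}
First, for general smooth losses and every $r\le k$, we prove that
\[
\sqrt n\,(\bar x_n-\xs)\xrightarrow{\rm d}\mathcal N(0,\Sigma),\qquad \widehat\Sigma_n\xrightarrow{\PP}\Sigma
\]
on the event that the iterates converge to $\xs$ (Theorem~\ref{thm:main}). Here $\bar x_n$ is the arithmetic average and $\widehat\Sigma_n$ is a batch-means estimator. The procedure neither knows nor estimates $r$. Second, we compute $\Sigma$ for isotropic problems (Theorem~\ref{thm:iso}) and show that one pass of averaged RSGD has smaller asymptotic risk than rank-constrained least squares when $r<k$ (Proposition~\ref{prop:ls}). Third, for positive semidefinite matrices with over-specified rank, we prove that the error has exact order $n^{-\alpha/2}$ (Theorem~\ref{thm:psd}). At a singular point, the geometry thus decides whether averaging works.

\subsection{Related work}

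\noindent\textbf{Inference for stochastic approximation.}
The closest work is \cite{GJN}. Chang, Hu, and Liu \cite{CHL} give self-normalized inference for RSGD at a regular minimizer and list rank adaptation and nonregular inference as further directions. Faster Euclidean covariance estimators appear in \cite{Wei}. Results for constrained and nonsmooth problems \cite{DR,DDJ,Jiang} rely on an active manifold that the iterates approach faster than they fluctuate along it. Here the fluctuations normal to the rank-$r$ matrices are as large as the tangential ones. A loss of the $n^{-1/2}$ rate through bias, caused by an irregular Hessian, is shown in \cite{ROOT}.

\medskip\noindent\textbf{Low-rank optimization and inference.}
RSGD is analyzed in \cite{Bonnabel}. The geometry of $\M$ and $\bM$ is developed in \cite{KL,Vandereycken,SU}, and the difficulties that singular points cause for deterministic methods are studied in \cite{LKB}. Asymptotic normality at a correctly specified rank is proved offline in \cite{Bastani} and online, for tensors, in \cite{Wen}. For an over-specified rank, Zhuo et al.\ \cite{Zhuo} bound the error of factored gradient descent. Choi, Kwon, and Liao \cite{CKL} obtain offline inference without estimating the rank, using prespecified weighting matrices and bias corrections. Their matrices grow, whereas we keep $p$ and $q$ fixed and let the stream grow. We know of no earlier limit theorem for averaged RSGD at a rank-deficient minimizer.

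Three ideas are borrowed. Averages of decreasing-step schemes were analyzed through the generator of a limiting diffusion by Lamberton and Pag\`es \cite{LP}. Our repulsion estimate is a discrete analogue of the fact that Wishart processes of large dimension avoid singular matrices \cite{Bru}. The explicit covariance rests on the vanishing mean curvature of determinantal varieties \cite{BCH,Kozhasov}.

\subsection{Paper organization}
Section~\ref{sec:2} gives the geometry and the assumptions. Section~\ref{sec:3} states the limit theorems and outlines the proof. Section~\ref{sec:4} turns to inference and to trace regression, and Section~\ref{sec:5} concludes. The proofs are in the appendices.

\subsection{Notation}
We write $\ip{\cdot,\cdot}$ and $|\cdot|$ for the Frobenius inner product and norm, $\|\cdot\|$ for operator norms, and $\ip y:=1+|y|$. The singular values of $z$ are $\sigma_1(z)\ge\sigma_2(z)\ge\cdots$. The operator $u^{\otimes2}$ is $v\mapsto\ip{u,v}u$. We set $\F_n=\sigma(\xi_1,\ldots,\xi_n)$ and $\E_n=\E(\cdot\mid\F_n)$. Constants $c,C>0$ may change from line to line.

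\section{Problem formulation and preliminaries}\label{sec:2}

\subsection{Geometry of bounded-rank matrices}

For $x\in\bM$, take $U\in\R^{p\times k}$ and $V\in\R^{q\times k}$ with orthonormal columns whose spans contain the column and row spaces of $x$. Put
\[
P^{\M}_xG:=G-(I-UU^\top)G(I-VV^\top).
\]
If $x\in\M$, this is the orthogonal projector onto the tangent space. Let $\Pi_kz$ be a nearest point of $\bM$ to $z$, that is, a truncated singular value decomposition. Whenever a choice is not unique, any measurable choice is allowed.

Let $r:=\rank\xs$ and $s:=k-r$. Choose orthonormal coordinates in which $\xs$ is supported on its upper left $r\times r$ block. Let $y_\N$ be the lower right $(p-r)\times(q-r)$ block of $y$. Let $\N$ be the space of matrices supported on that block and $\T:=\N^\perp$, with projectors $P_\N$ and $P_\T$. The tangent cone of $\bM$ at $\xs$ and its regular part are
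\[
\K:=\{y:\rank y_\N\le s\},\qquad \K^\circ:=\{y:\rank y_\N=s\}.
\]
The set $\K^\circ$ is a smooth manifold, and it is connected because $s<\min\{p-r,q-r\}$. The nearest-point map $\Pi$ onto $\K$ truncates the block $z_\N$ to rank $s$. It is positively homogeneous, and $|\Pi z|\le|z|$. For $s\ge1$ we write $\sigma(y):=\sigma_s(y_\N)$.

A \emph{frame} at $y\in\K$ is a pair $U\in\R^{(p-r)\times s}$, $V\in\R^{(q-r)\times s}$ with orthonormal columns whose spans contain the column and row spaces of $y_\N$. Its projector $P$ fixes $\T$ and sends $G_\N$ to $G_\N-(I-UU^\top)G_\N(I-VV^\top)$. Note that $Py=y$. For $y\in\K^\circ$, it is the projector $P_y$ onto the tangent space of $\K^\circ$.

\subsection{Averaged RSGD and assumptions}

With $\gamma_n=\gamma n^{-\alpha}$, $\gamma>0$, and $\alpha\in(1/2,1)$, the method is
\begin{equation}\label{eq:rsgd}
x_n=\Pi_k\bigl(x_{n-1}-\gamma_nP^\M_{x_{n-1}}\nabla f(x_{n-1},\xi_n)\bigr),\qquad \bar x_n=\frac1n\sum_{j=1}^nx_j .
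\end{equation}
This is standard RSGD with the projection retraction. Unlike \cite{TFBJ,GJN}, we average in the ambient space. An estimator with values in $\bM$ can only have limit laws supported on $\K$, and so cannot have a nondegenerate Gaussian limit.

\begin{assumption}[Objective function]\label{ass:F}
$F$ is $C^3$ near $\xs$ and $\nabla F(\xs)=0$. There is $\mu>0$ such that $A:=\nabla^2F(\xs)$ satisfies $\ip{y,Ay}\ge\mu|y|^2$ for all $y\in\K$.
\end{assumption}

If $r<k$, the gradient vanishes at every local solution, because $\xs+tuv^\top\in\bM$ for all $t,u,v$.

\begin{assumption}[Gradient noise]\label{ass:noise}
Let $\zeta:=\nabla f(\xs,\xi)$. For $x$ in a neighborhood of $\xs$ and every $l\ge1$,
\[
\E\nabla f(x,\xi)=\nabla F(x),\qquad \E|\zeta|^l<\infty,\qquad \E|\nabla f(x,\xi)-\zeta|^l\le C_l|x-\xs|^l .
\]
The operator $S:=\E\zeta^{\otimes2}$ is positive definite.
\end{assumption}

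\begin{assumption}[Spread of the noise]\label{ass:spread}
The $p\times p$ matrix $\E\zeta\zeta^\top$ satisfies $\lambda_{\min}(\E\zeta\zeta^\top)>2(k+1)\|S\|$.
\end{assumption}

The ratio $\lambda_{\min}(\E\zeta\zeta^\top)/\|S\|$ is an effective number of columns. It equals $q$ for isotropic noise and is always at least $q$ divided by the condition number of $S$. Thus Assumption~\ref{ass:spread} asks that $k$ be small relative to the size of the matrix. By transposition, $\zeta^\top\zeta$ may be used in place of $\zeta\zeta^\top$.

We assume neither confinement of the iterates nor bounds on their moments. The results hold on the event $\Omega_\star:=\{x_n\to\xs\}$, which has probability close to one after a warm start.

\begin{proposition}[Local convergence]\label{prop:local}
Under Assumptions~\ref{ass:F} and~\ref{ass:noise}, there is a constant $C$, independent of the step sizes, such that for every $n_0\ge0$,
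\[
\PP(\Omega_\star\mid\F_{n_0})\ge1-C\Bigl(|x_{n_0}-\xs|^2+\sum_{n>n_0}\gamma_n^2\Bigr).
\]
\end{proposition}

From now on we suppose that $\PP(\Omega_\star)>0$ and write $\PP_\star:=\PP(\cdot\mid\Omega_\star)$.

\section{Asymptotic normality and online covariance estimation}\label{sec:3}

\subsection{Online batch-means covariance estimators}

We apply the estimators of \cite{Zhu} to the matrices $x_n$. Let $a_1=1$ and $a_m=\lfloor c_am^\beta\rfloor$ for $m\ge2$, where $c_a\ge1$ and $\beta>1/(1-\alpha)$. Let $t_j$ be the largest $a_m$ that is at most $j$. Put $\ell_j:=j-t_j+1$, and let $c_j$ be the average of $x_{t_j},\ldots,x_j$. Define
\begin{equation}\label{eq:bm}
\widehat\Sigma_n:=\frac1{v_n}\sum_{j\in E_n}\ell_j^2(c_j-\bar x_n)^{\otimes2},\qquad v_n:=\sum_{j\in E_n}\ell_j .
\end{equation}
The overlapping (OL) estimator uses $E_n=\{1,\ldots,n\}$. The non-overlapping (NOL) estimator uses $E_n=\{a_{m+1}-1:a_{m+1}\le n\}\cup\{n\}$. Both can be updated recursively.

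\subsection{The limiting covariance}

For a smooth function $\phi$ on $\K^\circ$, write $\hat\phi:=\phi\circ\Pi$ and define
\begin{equation}\label{eq:L}
\cL\phi(y):=-D\hat\phi(y)[P_yAy]+\tfrac12\,\E\,D^2\hat\phi(y)[P_y\zeta,P_y\zeta].
\end{equation}
Metric projection is a second-order retraction \cite{AM}. Hence the last term is $\frac12\tr(P_ySP_y\operatorname{Hess}\phi)$, and $\cL$ is an elliptic operator on $\K^\circ$ with smooth coefficients.

\begin{proposition}[Limiting covariance]\label{prop:Sigma}
Under Assumptions~\ref{ass:F}--\ref{ass:spread}, the diffusion $(\mathsf Y_t)$ generated by $\cL$ stays in $\K^\circ$ for all time and has a unique invariant law $\pi$. This law has mean zero. The map $\phi(y):=\int_0^\infty\E_y\mathsf Y_t\,dt$ is smooth, and
\begin{equation}\label{eq:Sigma}
\Sigma:=\int\Gamma\,d\pi,\qquad \Gamma(y):=\E\bigl(D\phi(y)[P_y\zeta]\bigr)^{\otimes2},
\end{equation}
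is finite. If $r<k$, then $\Sigma$ is positive definite on all of $\R^{p\times q}$. If $r=k$, then $\Sigma=A_\T^{-1}S_\T A_\T^{-1}P_\T$, where $A_\T$ and $S_\T$ are the compressions of $A$ and $S$ to $\T$.
\end{proposition}

\subsection{Limit theorems}

\begin{theorem}[Asymptotic normality and consistency at every rank]\label{thm:main}
Suppose that Assumptions~\ref{ass:F}--\ref{ass:spread} hold and $0\le r\le k$. Then, under $\PP_\star$,
\[
\sqrt n\,(\bar x_n-\xs)\xrightarrow{\rm d}\mathcal N(0,\Sigma),
\]
and both the OL and the NOL estimator in \eqref{eq:bm} converge in probability to $\Sigma$.
\end{theorem}

The ranges of $\alpha$ and $\beta$ are the same as in the regular theory \cite{Zhu,GJN}. The case $r=k$ gives the classical covariance and is included so that one statement covers all ranks. For isotropic problems the covariance is explicit.

\begin{theorem}[Isotropic problems]\label{thm:iso}
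If in addition $A=\mu I$ and $S=\nu I$, then
\[
\Sigma=\frac{\nu}{\mu^2}\bigl(P_\T+\theta P_\N\bigr),\qquad \theta:=1-\frac{(p-k)(q-k)}{(p-r)(q-r)} .
\]
In particular, $\tr\Sigma=\nu\mu^{-2}k(p+q-k)=\nu\mu^{-2}\dim\M$ for every $r\le k$.
\end{theorem}

The centering in Theorem~\ref{thm:main} comes from the symmetry $\K=-\K$, which fails for positive semidefinite matrices. To state the result for them, replace $\R^{p\times q}$ by the symmetric $p\times p$ matrices and $\bM$ by the positive semidefinite matrices of rank at most $k<p$. Take $V=U$, let $\K$ be $\{y:y_\N\succeq0,\ \rank y_\N\le s\}$, and let $\Pi_k$ and $\Pi$ be the corresponding nearest-point maps.

\begin{theorem}[Failure for positive semidefinite matrices]\label{thm:psd}
In this setting, suppose that Assumptions~\ref{ass:F} and~\ref{ass:noise} hold and $r<k$. Then Proposition~\ref{prop:local} remains true. Let $h(x):=\tr x_\N$, so that $h(\xs)=0$. Under $\PP_\star$, both $n^{\alpha/2}h(\bar x_n)$ and its reciprocal are bounded in probability, while $\|\widehat\Sigma_n\|/n=o_\PP(n^{-\alpha})$. Hence the coverage of the interval \eqref{eq:ci} below for $h(\xs)$ tends to zero.
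\end{theorem}

\subsection{Proof strategy}

We first construct a chart $\Psi$ that maps $\bM$ to $\K$ and turns $\Pi_k$ exactly into $\Pi$ (Lemma~\ref{lem:chart}). The rescaled iterates $Y_j=\Psi(x_j)/\sqrt{\gamma_{j+1}}$ then form a perturbed discretization of the diffusion $\mathsf Y$.

Next we control the smallest surplus singular value. Truncation preserves the top $s$ singular values of a block, and these dominate the singular values of any $s$ of its rows. This comparison bypasses the discontinuous map $\Pi$. It shows that $(\sigma(Y_j)+\sqrt{\gamma_{j+1}})^{-4}$ is bounded on average (Lemmas~\ref{lem:barrier} and~\ref{lem:repulsion}).

Finally, the third derivatives of the solution of $\cL\phi=-y$ grow at most like $\sigma^{-13/4}$ (Lemma~\ref{lem:poisson}). Since $13/4<4$, a Taylor expansion of $\phi(Y_j)$ writes $x_j-\xs$ as a martingale difference plus negligible terms (Lemma~\ref{lem:expansion}). Both parts of Theorem~\ref{thm:main} follow from this representation.

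\section{Online statistical inference with unknown rank}\label{sec:4}

\subsection{Confidence intervals and regions}

Let $h:\R^{p\times q}\to\R$ be continuously differentiable and let $\delta\in(0,1)$. With $z_{1-\delta/2}$ the standard normal quantile, consider the interval with endpoints
\begin{equation}\label{eq:ci}
h(\bar x_n)\pm z_{1-\delta/2}\,n^{-1/2}\ip{\nabla h(\bar x_n),\widehat\Sigma_n\nabla h(\bar x_n)}^{1/2}.
\end{equation}
For a linear target, such as one entry of $\xs$, it depends only on the scalars $h(x_j)$ and needs a constant amount of extra memory. For joint inference, let $\hat q_n$ be the $(1-\delta)$-quantile of the norm of a $\mathcal N(0,\widehat\Sigma_n)$ matrix.

\begin{proposition}\label{prop:ci}
Under the conditions of Theorem~\ref{thm:main}, the ball $\{x:|x-\bar x_n|\le\hat q_n/\sqrt n\}$ contains $\xs$ with $\PP_\star$-probability tending to $1-\delta$. The interval \eqref{eq:ci} contains $h(\xs)$ with the same limiting probability if $P_\T\nabla h(\xs)\ne0$. When $r<k$, it suffices that $\nabla h(\xs)\neq0$.
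\end{proposition}

\subsection{Trace regression and matrix completion}

Let $\xi=(X,\ip{X,\xs}+e)$, where $\E X^{\otimes2}=I$ and $e$ is independent of $X$ with mean zero and variance $\nu>0$. Suppose that $X$ and $e$ have finite moments of all orders, and let $f$ be half the squared residual. This model includes Gaussian designs. It also includes uniform matrix completion, where $X$ is $\sqrt{pq}$ times a random matrix unit. Here $A=I$ and $S=\nu I$, and Assumptions~\ref{ass:F}--\ref{ass:spread} hold whenever $q>2(k+1)$.

By the \emph{asymptotic risk} of an estimator $\hat x_n$ we mean the second moment of the limit law of $\sqrt n(\hat x_n-\xs)$. For $\bar x_n$ it is $\nu\dim\M$.

\begin{proposition}[Comparison with least squares]\label{prop:ls}
Let $r<k$, and let $\hat x_n$ minimize the empirical squared loss over $\bM$. Then $\sqrt n(\hat x_n-\xs)\xrightarrow{\rm d}\sqrt\nu\,\Pi Z$, where $Z$ has independent standard normal entries. This law is not Gaussian, and
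\[
\nu\,\E|\Pi Z|^2>\nu\dim\M .
\]
The ratio of the two sides tends to $2-r/k$ as $p=q\to\infty$ with $r$ and $k$ fixed.
\end{proposition}

With Gaussian errors, $\hat x_n$ is the maximum likelihood estimator over $\bM$. Averaged RSGD matches its asymptotic risk when $r=k$ and improves on it when $r<k$.

\section{Conclusion and future directions}\label{sec:5}

Batch-means inference for averaged RSGD on rectangular low-rank matrices needs only an upper bound on the rank. When the bound is strict, the limiting covariance changes, and batch means follow the change automatically. For positive semidefinite matrices the same procedure fails.

Our limits are pointwise in $\xs$. We make no claim of uniformity as a nonzero singular value of $\xs$ tends to zero. We do not know whether Assumption~\ref{ass:spread} can be removed, and we prove consistency of $\widehat\Sigma_n$ without a rate. Convergence from an arbitrary starting point and the extension to tensors are also left open.

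\appendix
\numberwithin{equation}{section}

\section{Manifold lemmas}\label{app:A}

Assumptions~\ref{ass:F}--\ref{ass:spread} are in force in Appendices~\ref{app:A}--\ref{app:D}. Assumption~\ref{ass:spread} enters only through Lemma~\ref{lem:barrier}. Statements involving $\sigma(y)$ assume $s\ge1$; the case $s=0$ is treated at the end of Section~\ref{app:D1}.

\begin{lemma}\label{lem:chart}
There is a smooth map $\Psi:\R^{p\times q}\to\R^{p\times q}$ with bounded first and second derivatives, $\Psi(\xs)=0$, and $D\Psi(\xs)=I$, such that the following hold for $z$ and $x$ near $\xs$.
\begin{enumerate}
\item[(i)] $z\in\bM$ if and only if $\Psi(z)\in\K$.
\item[(ii)] $\Psi(\Pi_kz)$ is a nearest point of $\K$ to $\Psi(z)$.
\item[(iii)] If $x\in\bM$, there is a frame at $\Psi(x)$ whose projector $P$ satisfies $\|P_x^\M-P\|\le C|x-\xs|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r=0$, take $\Psi(z)=z$. Otherwise let $z^\flat$ be the best rank-$r$ approximation of $z$. It is smooth near $\xs$, with differential $P_\T$ at $\xs$. Choose orthogonal matrices $\mathbf U,\mathbf V$ that depend smoothly on $z^\flat$, equal the identity at $\xs$, and have first $r$ columns spanning the column and row spaces of $z^\flat$. Set
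\[
\Psi(z):=P_\T(z^\flat-\xs)+\mathbf U^\top(z-z^\flat)\mathbf V
\]
near $\xs$, and extend $\Psi$ by a smooth cutoff. Then $D\Psi(\xs)=P_\T+P_\N=I$. The second term lies in $\N$ and has singular values $\sigma_{r+1}(z),\sigma_{r+2}(z),\ldots$, which gives (i). Passing from $z$ to $\Pi_kz$ leaves $z^\flat$, $\mathbf U$, and $\mathbf V$ unchanged and truncates $z-z^\flat$ to rank $s$. This gives (ii).

The two $k$-dimensional subspaces that define $P_x^\M$ contain the column and row spaces of $x^\flat$. Hence $\mathbf U^\top$ and $\mathbf V^\top$ map them to $\R^r\oplus\operatorname{span}U$ and $\R^r\oplus\operatorname{span}V$ for a frame $(U,V)$ at $\Psi(x)$. With $OG:=\mathbf U^\top G\mathbf V$, we have $P_x^\M=O^{-1}PO$ and $\|O-I\|\le C|x-\xs|$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:Pi}
Let $y\in\K^\circ$. On the ball $|z-y|\le\sigma(y)/4$, the map $\Pi$ is smooth, $\sigma(\Pi z)\ge3\sigma(y)/4$, and $\|D^i\Pi(z)\|\le C_i\sigma(y)^{1-i}$ for $i\ge1$.
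\end{lemma}

\begin{proof}
Write $\sigma=\sigma(y)$. By Weyl's inequality, $s$ singular values of $z_\N$ are at least $3\sigma/4$ and the others are at most $\sigma/4$. Let $\mathbf Z$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $z_\N$ and $z_\N^\top$. Then $(z-\Pi z)_\N$ is the upper right block of $(2\pi\mathrm i)^{-1}\oint_{|u|=\sigma/2}u(u-\mathbf Z)^{-1}du$. The resolvent has norm at most $4/\sigma$ on the contour. Differentiating under the integral gives the bounds.
\end{proof}

For $y\in\K$ and $\rho\ge0$, define the barrier $\psi_\rho(y):=\sum_{i=1}^s(\sigma_i(y_\N)^2+\rho^2)^{-1}$.

\begin{lemma}\label{lem:barrier}
Let $P$ be the projector of a frame at $y\in\K$, and suppose that $\lambda:=(\sigma(y)^2+\rho^2)^{1/2}>0$. There are a linear form $\Theta_1$ and a quadratic form $\Theta_2$ with
\[
\|\Theta_1\|\le C\lambda^{-3},\qquad\|\Theta_2\|\le C\lambda^{-4},\qquad\E\,\Theta_2(P\zeta)\le-c\lambda^{-4},
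\]
such that, for $|H|\le\lambda/4$,
\begin{equation}\label{eq:barrier}
\psi_\rho(\Pi(y+H))\le\psi_\rho(y)+\Theta_1(H)+\Theta_2(H)+C\lambda^{-5}|H|^3 .
\end{equation}
If $\rho>0$, then \eqref{eq:barrier} holds for every $H$ after adding $C\rho^{-2}\lambda^{-4}|H|^4$ to its right side. The constants do not depend on $y$, $\rho$, or the frame.
\end{lemma}

\begin{proof}
Let $(U,V)$ be the frame. Put $X:=U^\top y_\N$, $J:=U^\top H_\N$, and $Q:=(XX^\top+\rho^2I_s)^{-1}$. Then $\tr Q=\psi_\rho(y)$ and $\|Q\|=\lambda^{-2}$. For $i\le s$,
\[
\sigma_i\bigl((\Pi(y+H))_\N\bigr)=\sigma_i(y_\N+H_\N)\ge\sigma_i(X+J).
\]
With $\Delta:=XJ^\top+JX^\top$ and $B:=Q^{1/2}(\Delta+JJ^\top)Q^{1/2}$, it follows that
\[
\psi_\rho(\Pi(y+H))\le\tr\bigl((X+J)(X+J)^\top+\rho^2I_s\bigr)^{-1}=\tr\bigl(Q(I+B)^{-1}\bigr).
\]
Since $\|Q^{1/2}X\|\le1$, we have $\|B\|\le2u+u^2$ for $u:=|H|/\lambda$. For $u\le1/4$, the Neumann series gives \eqref{eq:barrier} and the two norm bounds, with
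\[
\Theta_1(H)=-\tr(Q^2\Delta),\qquad\Theta_2(H)=-\tr(Q^2JJ^\top)+\tr(Q^2\Delta Q\Delta).
\]
For $u>1/4$ and $\rho>0$, use $\psi_\rho\le s\rho^{-2}\le C\rho^{-2}u^4$ and $|\Theta_1(H)|+|\Theta_2(H)|\le C\lambda^{-2}u^3$.

Now let $H=P\zeta$, so that $J=U^\top\zeta_\N$. Rotate the rows and columns so that $X$ is diagonal with entries $\sigma_i$. Then $Q$ is diagonal with entries $q_i$, and $\sigma_i^2q_i\le1$. Each row of $J$ is, up to a rotation, a unit combination of the rows of $\zeta$ with $r$ coordinates deleted. Hence
\[
\E\tr(Q^2JJ^\top)\ge\bigl(\lambda_{\min}(\E\zeta\zeta^\top)-r\|S\|\bigr)\sum_iq_i^2 .
\]
Moreover $\Delta_{ij}=\sigma_iJ_{ji}+\sigma_jJ_{ij}$. Thus $\E\Delta_{ii}^2\le4\sigma_i^2\|S\|$, and $\E\Delta_{ij}^2\le(\sigma_i^2+\sigma_j^2)\|S\|$ for $i\ne j$. Therefore
\[
\E\tr(Q^2\Delta Q\Delta)=\sum_{i,j}q_i^2q_j\E\Delta_{ij}^2
\le\|S\|\Bigl(4\sum_iq_i^2+\sum_{i\ne j}(q_iq_j+q_i^2)\Bigr)\le2(s+1)\|S\|\sum_iq_i^2 .
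\]
Since $r+2(s+1)\le2(k+1)$ and $\sum_iq_i^2\ge\lambda^{-4}$, Assumption~\ref{ass:spread} completes the proof.
\end{proof}

\section{Algorithmic estimates}\label{app:B}

Write $g_j:=\nabla f(x_{j-1},\xi_j)$ and $\zeta_j:=\nabla f(\xs,\xi_j)$. Fix $n_0\ge0$ and a small $\delta_0>0$. Let $G_j\in\F_j$ be the event that $|x_i-\xs|\le\delta_0$ for $n_0\le i\le j$ and $\gamma_i|g_i|\le\delta_0$ for $n_0<i\le j$. Put $\Omega_{n_0}:=\bigcap_{j\ge n_0}G_j$.

\begin{lemma}\label{lem:recursion}
If $\delta_0$ is small enough, there is an adapted process $(w_j)_{j\ge n_0}$ in $\K$, with adapted frames and projectors $P_j$, such that $w_j=\Psi(x_j)$ on $G_j$ and
\begin{equation}\label{eq:w}
w_{j+1}=\Pi\bigl(w_j-\gamma_{j+1}P_j(Aw_j+\zeta_{j+1})+\gamma_{j+1}e_{j+1}\bigr).
\end{equation}
For every $l\ge1$,
\[
(\E_j|e_{j+1}|^l)^{1/l}\le C_l(|w_j|+\gamma_{j+1}),\qquad
|\E_je_{j+1}|\le\min\{C|w_j|^2,\mu|w_j|/4\}+C\gamma_{j+1}.
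\]
Neither $\delta_0$ nor the constants depend on $n_0$ or the step sizes.
\end{lemma}

\begin{proof}
Set $w_{n_0}=\Psi(x_{n_0})$ on $G_{n_0}$ and $w_{n_0}=0$ otherwise. Off $G_j$, use \eqref{eq:w} with $e_{j+1}=0$ and any frame. On $G_j$, take the frame of Lemma~\ref{lem:chart}(iii), put $z:=x_j-\gamma_{j+1}P^\M_{x_j}g_{j+1}$, and set $w_{j+1}:=\Pi\Psi(z)$. If also $\gamma_{j+1}|g_{j+1}|\le\delta_0$, Lemma~\ref{lem:chart}(ii) lets us choose this nearest point to be $\Psi(x_{j+1})$. By Taylor's formula for $\Psi$, \eqref{eq:w} holds on $G_j$ with
\[
e_{j+1}=-P_j(g_{j+1}-\zeta_{j+1}-Aw_j)+\bigl(P_j-D\Psi(x_j)P^\M_{x_j}\bigr)g_{j+1}+O(\gamma_{j+1}|g_{j+1}|^2).
\]
The operator in the second term is $\F_j$-measurable and has norm $O(|w_j|)$. Also $\E_jg_{j+1}=\nabla F(x_j)=Aw_j+O(|w_j|^2)$. Together with Assumption~\ref{ass:noise}, this gives the moment bound and $|\E_je_{j+1}|\le C(|w_j|^2+\gamma_{j+1})$. Finally, $|w_j|\le2\delta_0$ on $G_j$, so we take $2C\delta_0\le\mu/4$.
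\end{proof}

Put $\eps_j:=\sqrt{\gamma_{j+1}}$ and $Y_j:=w_j/\eps_j$. In one-step estimates we take $j$ large and abbreviate $(\eps_j,Y_j,P_j,\zeta_{j+1})$ by $(\eps,Y,P,\zeta)$. We have $\eps_j/\eps_{j+1}=1+O(1/j)$ and $1/j=o(\eps^2)$. By the homogeneity of $\Pi$, \eqref{eq:w} becomes
\begin{equation}\label{eq:Y}
Y_{j+1}=\Pi(Y+H),\qquad H=-\eps P\zeta-\eps^2PAY+\eta,
\end{equation}
where every conditional $L^l$ norm of $\eta-\eps e_{j+1}$ is $O(\ip Y/j)$. In particular,
\begin{equation}\label{eq:eta}
(\E_j|\eta|^l)^{1/l}\le C_l\eps^2\ip Y,\qquad|\E_j\eta|\le C(\eps^3+j^{-1})\ip Y^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
For every integer $l\ge1$, $\sup_j\E|Y_j|^{2l}<\infty$. The events $\Omega_{n_0}$ increase to $\Omega_\star$, up to a null set.
\end{lemma}

\begin{proof}
Since $PY=Y\in\K$, we have $\ip{Y,PAY}\ge\mu|Y|^2$. Lemma~\ref{lem:recursion} then gives $\E_j\ip{Y,H}\le-\frac\mu2\eps^2|Y|^2+C\eps^2$. Every conditional $L^l$ norm of $H$ is $O(\eps+\eps^2|Y|)$. Using $|Y_{j+1}|\le|Y+H|$, we obtain
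\[
\E_j|Y_{j+1}|^{2l}\le|Y|^{2l}+2l|Y|^{2l-2}\E_j\ip{Y,H}+C\E_j\bigl(|Y|^{2l-2}|H|^2+|H|^{2l}\bigr)
\le(1-c\eps^2)|Y|^{2l}+C\eps^2 .
\]
The moments are finite for each $j$ by \eqref{eq:w}, so they are bounded. By the Borel--Cantelli lemma, $w_j\to0$ almost surely, and hence $\Omega_{n_0}\subseteq\Omega_\star$ almost surely. Conversely,
\begin{equation}\label{eq:jump}
\PP\bigl(|x_{j-1}-\xs|\le\delta_0,\ \gamma_j|g_j|>\delta_0\mid\F_{j-1}\bigr)\le C\gamma_j^2 .
\end{equation}
The right side is summable, so almost every point of $\Omega_\star$ lies in some $\Omega_{n_0}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By enlarging $C$, we may assume that $G_{n_0}$ holds and that $\gamma_{n_0+1}$ is small. Then \eqref{eq:w} gives $\E_j|w_{j+1}|^2\le|w_j|^2+C\gamma_{j+1}^2$ for $j\ge n_0$. The maximal inequality for nonnegative supermartingales yields
\[
\PP\bigl(\sup\nolimits_j|w_j|\ge\delta_0/2\mid\F_{n_0}\bigr)\le C\Bigl(|w_{n_0}|^2+\sum_{j>n_0}\gamma_j^2\Bigr).
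\]
On $G_{j-1}\setminus G_j$, either the event in \eqref{eq:jump} occurs or $|w_j|=|\Psi(x_j)|\ge\delta_0/2$. This gives the required lower bound for $\PP(\Omega_{n_0}\mid\F_{n_0})$.
\end{proof}

Define
\[
\omega_j:=1+\frac1{\sigma(Y_j)+\eps_j},\qquad\Lambda_j:=\omega_j^4+\ip{Y_j}^{336}.
\]
The last exponent is chosen so that Young's inequality gives $\ip{Y_j}^{21}\omega_j^{15/4}\le\Lambda_j$.

\begin{lemma}[Repulsion from lower rank]\label{lem:repulsion}
We have $\sup_j\E\omega_j^2<\infty$. For large $n$ and every integer interval $I\subseteq[n,2n]$,
\begin{equation}\label{eq:Lambda}
\sum_{j\in I}\E\Lambda_j\le C(|I|+n^\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:barrier} at $Y$ with $\rho=K\eps$, where $K\ge1$ is a constant. Suppose first that $\eps\ip Y\le1/K$. Then the conditional $L^4$ norms of $H$ and $H+\eps P\zeta$ are at most $C\eps$ and $C\eps/K$, and $|\E_jH|\le C\eps^2\ip Y$. Since $\lambda\ge K\eps$,
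\[
\E_j\psi_\rho(Y_{j+1})\le\psi_\rho(Y)+C\eps^2\ip Y\lambda^{-3}-(c-C/K)\eps^2\lambda^{-4},
\]
with $c$ and $C$ independent of $K$. Fix $K$ large. Young's inequality gives
\begin{equation}\label{eq:drift}
\E_j\psi_\rho(Y_{j+1})\le\psi_\rho(Y)-c\eps^2\lambda^{-4}+C\eps^2\ip Y^4 .
\end{equation}
If $\eps\ip Y>1/K$, then $\psi_\rho(Y_{j+1})$ and $\eps^2\lambda^{-4}$ are both at most $C\eps^{-2}\le C\eps^2\ip Y^4$. So \eqref{eq:drift} holds in this case too.

Put $\psi_{(j)}:=\psi_{K\eps_j}(Y_j)\le s\lambda^{-2}$. We have $\psi_{(j+1)}\le(\eps_j/\eps_{j+1})^2\psi_\rho(Y_{j+1})\le(1+\eps^2)\psi_\rho(Y_{j+1})$. Absorbing $\eps^2\psi_{(j)}$ by Young's inequality and using Lemma~\ref{lem:moments}, we find
\[
\E\psi_{(j+1)}\le\E\psi_{(j)}-c\eps_j^2\,\E\psi_{(j)}^2+C\eps_j^2 .
\]
Since $\psi^2\ge2\psi-1$, the sequence $\E\psi_{(j)}$ is bounded. Summing over $I$ then gives $\sum_{j\in I}\E\psi_{(j)}^2\le C(|I|+n^\alpha)$. Both claims follow from $\omega_j^2\le C(1+\psi_{(j)})$ and Lemma~\ref{lem:moments}.
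\end{proof}

\section{The limiting diffusion}\label{app:C}

\begin{lemma}\label{lem:poisson}
The diffusion $\mathsf Y$ does not leave $\K^\circ$. It has a unique invariant law $\pi$, which has full support and mean zero. Let $g$ be either the map $y\mapsto y$ or a smooth compactly supported function on $\K^\circ$, and put $\bar g:=g-\int g\,d\pi$. Then $\phi(y):=\int_0^\infty\E_y\bar g(\mathsf Y_t)\,dt$ is smooth and solves $\cL\phi=-\bar g$. For $y\in\K^\circ$ and $|z-y|\le\sigma(y)/4$,
\begin{equation}\label{eq:phi}
\|D^i\hat\phi(z)\|\le C\ip y^7\bigl(1+\sigma(y)^{-1}\bigr)^{i+1/4},\qquad0\le i\le3 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi_0$ is the squared norm of the pseudoinverse of $y_\N$. It is smooth on $\K^\circ$ and comparable to $\sigma^{-2}$. Both sides of \eqref{eq:barrier} agree at $H=0$, so $D\hat\psi_0(y)=\Theta_1$ and $\frac12D^2\hat\psi_0(y)\le\Theta_2$. Hence $\cL\psi_0\le-c\sigma^{-4}+C|y|\sigma^{-3}$. Concavity of $t\mapsto t^{1/8}$ and Young's inequality give
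\[
\cL\psi_0^{1/8}\le-c\sigma^{-9/4}+C|y|\sigma^{-5/4}\le-c\sigma^{-9/4}+C|y|^{9/4}.
\]
In the same way, $|\Pi z|\le|z|$ with equality at $y$ gives $\cL|y|^4\le-4\mu|y|^4+C|y|^2$. Thus $W:=1+|y|^4+\psi_0^{1/8}$ has compact sublevel sets in $\K^\circ$ and satisfies $\cL W\le-cW+C$.

An elliptic diffusion on a connected manifold has a positive continuous transition density, so compact sets are small for its skeleton chains. By \cite[Theorems~2.1 and~6.1]{MT}, this property and the drift inequality imply that $\mathsf Y$ is nonexplosive, has a unique invariant law $\pi$, and satisfies $|\E_y\bar g(\mathsf Y_t)|\le CW(y)e^{-ct}$ whenever $|g|\le CW$. Positivity of the density gives full support. The map $y\mapsto-y$ preserves $\K^\circ$ and $\cL$, so it preserves $\pi$. Hence $\pi$ has mean zero.

It follows that $|\phi|\le CW$ and that $\phi(\mathsf Y_t)+\int_0^t\bar g(\mathsf Y_u)\,du$ is a martingale, as in \cite{GM}. Stopping at the exit from a small coordinate ball represents $\phi$ there as an $\cL$-harmonic function plus the Green potential of $\bar g$. So $\phi$ is smooth and $\cL\phi=-\bar g$.

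To bound the derivatives, fix $y$ and put $d:=c_0\min\{\sigma(y),\ip y^{-1}\}$ with $c_0$ small. Let $\widetilde\Pi(u):=d^{-1}(\Pi(y+du)-y)$ for $|u|\le1$. Then $D\widetilde\Pi(0)=P_y$, and $\|D^i\widetilde\Pi\|\le C_ic_0^{i-1}$ by Lemma~\ref{lem:Pi}. Let $\kappa$ be the restriction of $\widetilde\Pi$ to the tangent space at $y$. The map $u\mapsto y+d\kappa(u)$ parametrizes a neighborhood of $y$ in $\K^\circ$ on which $W\le CW(y)$. In these coordinates $d^2\cL$ is uniformly elliptic, and its coefficients and $d^2\bar g$ are bounded in $C^2$, uniformly in $y$. For the drift and for linear $g$, this uses $d|y|\le1$. Interior Schauder estimates \cite[Chapter~6]{GT} bound the $C^3$ norm of $u\mapsto\phi(y+d\kappa(u))$ on the ball of radius $1/2$ by $CW(y)$.

Near $u=0$, we obtain $\hat\phi(y+du)$ by composing this function with $(P_y\kappa)^{-1}\circ P_y\widetilde\Pi$, whose derivatives are uniformly bounded. Therefore $\|D^i\hat\phi(y)\|\le CW(y)d^{-i}$, which gives \eqref{eq:phi} at $z=y$. For other $z$, apply this bound at $\Pi z$ and use $\hat\phi=\hat\phi\circ\Pi$ with Lemma~\ref{lem:Pi}.
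\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:D}

\subsection{Martingale representation}\label{app:D1}

Let $\chi_j$ be the indicator of $\{\sigma(Y_j)>2\eps_j\}$. An expression multiplied by $\chi_j$ is understood to be zero when $\chi_j=0$.

\begin{lemma}\label{lem:expansion}
Let $g$ and $\phi$ be as in Lemma~\ref{lem:poisson}, and put $M_{j+1}:=-\chi_jD\phi(Y_j)[P_j\zeta_{j+1}]$. For large $j$,
\begin{equation}\label{eq:expansion}
\eps_j\bar g(Y_j)=M_{j+1}+M'_{j+1}+b_j-b_{j+1}+R_{j+1},
\end{equation}
where $M$ and $M'$ are martingale differences and
\begin{align*}
\E|M_{j+1}|^3&\le C\E\Lambda_j,&\E|M'_{j+1}|^2&\le Cj^{-3\alpha/8}\E\Lambda_j,\\
\E|b_j|^2&\le Cj^\alpha,&\E|R_{j+1}|&\le C(j^{-\alpha}+j^{\alpha/2-1})\E\Lambda_j .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Phi_j:=\phi(Y_j)$ if $\sigma(Y_j)>\eps_j$ and $\Phi_j:=0$ otherwise. By \eqref{eq:phi},
\begin{equation}\label{eq:Phi}
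|\Phi_j|\le C\ip{Y_j}^7\omega_j^{1/4}\le C\ip{Y_j}^7\eps_j^{-1/4}.
\end{equation}
In particular, $\sup_j\E|\Phi_j|^2<\infty$ by Lemmas~\ref{lem:moments} and~\ref{lem:repulsion}. We drop the index $j$ from $\chi$, $\omega$, and $\Lambda$, and claim that
\begin{equation}\label{eq:taylor}
\Phi_{j+1}-\Phi_j=\chi\bigl(D\hat\phi(Y)[H]+\tfrac12D^2\hat\phi(Y)[H,H]\bigr)+R^0,\qquad\E_j|R^0|\le C\eps^3\Lambda .
\end{equation}
There are three cases.
\begin{itemize}
\item If $\chi=1$ and $|H|\le\sigma(Y)/4$, then $\sigma(Y_{j+1})>\eps_{j+1}$, so $\Phi_{j+1}=\hat\phi(Y+H)$. Taylor's formula and \eqref{eq:phi} give $|R^0|\le C\ip Y^7\omega^{13/4}|H|^3$.
\item If $\chi=1$ and $|H|>\sigma(Y)/4$, then $\omega|H|\ge1/6$. Bounding each term separately by \eqref{eq:phi} and \eqref{eq:Phi} gives $|R^0|\le C(\ip Y+|H|)^7\eps^{-1/4}(\omega|H|)^{13/4}$.
\item If $\chi=0$, then $\omega\eps\ge1/3$, and \eqref{eq:Phi} gives $|R^0|\le C(\ip Y+|H|)^7\eps^{-1/4}(\omega\eps)^{13/4}$.
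\end{itemize}
Every conditional $L^l$ norm of $H$ is $O(\eps\ip Y)$. So each bound has conditional mean at most $C\eps^3\ip Y^{11}\omega^{13/4}$, which proves \eqref{eq:taylor}.

Insert \eqref{eq:Y} into \eqref{eq:taylor}. Replacing $H$ by $-\eps P\zeta$ in the quadratic term costs at most $C\eps^3\Lambda$ in conditional $L^1$. By \eqref{eq:eta}, $\chi|D\hat\phi[\E_j\eta]|\le C(\eps^3+j^{-1})\Lambda$. With \eqref{eq:L}, we obtain
\[
\Phi_{j+1}-\Phi_j=\eps^2\chi\cL\phi(Y)+\eps M_{j+1}+\eps M'_{j+1}+R^1,\qquad\E_j|R^1|\le C(\eps^3+j^{-1})\Lambda,
\]
where
\[
M'_{j+1}:=\chi\Bigl(\eps^{-1}D\hat\phi[\eta-\E_j\eta]+\frac\eps2\bigl(D^2\hat\phi[P\zeta,P\zeta]-\E_jD^2\hat\phi[P\zeta,P\zeta]\bigr)\Bigr).
\]
We have $\E_j|M_{j+1}|^3\le C\ip Y^{21}\omega^{15/4}\le C\Lambda$. Since $\omega\le C/\eps$, we also have $\E_j|M'_{j+1}|^2\le C\eps^2\ip Y^{16}\omega^{9/2}\le C\eps^{3/4}\Lambda$. Divide by $\eps$ and use $\cL\phi=-\bar g$. This gives \eqref{eq:expansion} with $b_j:=\Phi_j/\eps_j$ and
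\[
R_{j+1}:=\eps^{-1}R^1+(1-\chi)\eps\bar g(Y)+(\eps_{j+1}^{-1}-\eps_j^{-1})\Phi_{j+1}.
\]
The second term is at most $C\eps^2\Lambda$, because $1-\chi\le3\eps\omega$. The third has $L^1$ norm $O(j^{\alpha/2-1})$.
\end{proof}

From now on $\phi$ and $M$ refer to $g(y)=y$, unless stated otherwise. Thus $\E_jM_{j+1}^{\otimes2}=\chi_j\Gamma(Y_j)=:\Gamma_j$.

\begin{lemma}\label{lem:ergodic}
The integral $\Sigma$ in \eqref{eq:Sigma} is finite. If $L_n/n^\alpha\to\infty$, then
\[
\E\Bigl\|\sum_{j\in I}(\Gamma_j-\Sigma)\Bigr\|=o(L_n),
\]
uniformly over integer intervals $I\subseteq[n,2n]$ with $|I|\le L_n$.
\end{lemma}

\begin{proof}
Let $g$ be smooth and compactly supported. Divide its expansion \eqref{eq:expansion} by $\eps_j$ and sum over $I$. Orthogonality of martingale differences, summation by parts for $b$, and \eqref{eq:Lambda} give
\begin{equation}\label{eq:compact}
\E\Bigl|\sum_{j\in I}\bar g(Y_j)\Bigr|\le C\bigl((n^\alpha L_n)^{1/2}+n^\alpha+(n^{-\alpha/2}+n^{\alpha-1})L_n\bigr)=o(L_n).
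\end{equation}
For $K\ge1$, let $\vartheta_K:\K^\circ\to[0,1]$ be smooth, compactly supported, and equal to one on $\{\sigma\ge1/K,\ |y|\le K\}$. For large $j$, $\vartheta_K(Y_j)\ne0$ implies $\chi_j=1$, and $\vartheta_K(Y_j)\ne1$ implies $\Lambda_j\ge K/2$. By \eqref{eq:phi}, $\|\Gamma_j\|\le C\Lambda_j^{2/3}$. Hence
\begin{equation}\label{eq:tail}
\|(\vartheta_K\Gamma)(Y_j)\|\le C\Lambda_j,\qquad\|\Gamma_j-(\vartheta_K\Gamma)(Y_j)\|\le CK^{-1/3}\Lambda_j,
\end{equation}
with $C$ independent of $K$. Apply \eqref{eq:compact} with $g=\vartheta_K\Gamma$. For $I=[n,2n]$, the first bound in \eqref{eq:tail} and \eqref{eq:Lambda} show that $\int\vartheta_K\tr\Gamma\,d\pi\le C$. So $\Sigma$ is finite by Fatou's lemma. For general $I$, the second bound gives
\[
\limsup_{n\to\infty}\ \sup_I\frac1{L_n}\E\Bigl\|\sum_{j\in I}(\Gamma_j-\Sigma)\Bigr\|\le CK^{-1/3}+\int(1-\vartheta_K)\tr\Gamma\,d\pi .
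\]
Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Sigma}]
For $s\ge1$, only positive definiteness remains. Suppose that $\ip{u,\Sigma u}=0$. Since $S\succ0$ and $\pi$ has full support, the differential of $\ip{u,\phi}$ vanishes on $\K^\circ$. Then $\ip{u,y}=-\cL\ip{u,\phi}(y)=0$ on $\K^\circ$. This set spans $\R^{p\times q}$, so $u=0$.

For $s=0$, we have $\K^\circ=\T$ and $\Pi=P_\T$. The diffusion is an Ornstein--Uhlenbeck process, $\phi(y)=A_\T^{-1}y$, and $\Gamma$ is the stated constant.
\end{proof}

When $s=0$, the map $\hat\phi$ is linear, so \eqref{eq:taylor} holds with $\chi=1$, $\Phi_j=\phi(Y_j)$, and $R^0=0$. Set $\omega_j=1$. Then \eqref{eq:Lambda}, Lemma~\ref{lem:expansion} for $g(y)=y$, and Lemma~\ref{lem:ergodic} all hold, and the remaining proofs apply without change.

\subsection{Asymptotic normality}

By Lemma~\ref{lem:moments}, it suffices to prove Theorem~\ref{thm:main} conditionally on each $\Omega_{n_0}$ of positive probability. On that event, $x_j-\xs=\eps_jY_j+O(|w_j|^2)$. Because $\pi$ has mean zero, \eqref{eq:expansion} gives, for $j$ beyond some fixed $j_0$,
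\begin{equation}\label{eq:rep}
x_j-\xs=M_{j+1}+M'_{j+1}+b_j-b_{j+1}+\widetilde R_{j+1}\quad\text{on }\Omega_{n_0},
\end{equation}
where $|\widetilde R_{j+1}|\le|R_{j+1}|+C|w_j|^2$. In the following sums, $j$ runs from $j_0$ to $n$. Splitting this range into dyadic intervals and using \eqref{eq:Lambda}, we get
\begin{equation}\label{eq:R}
\sum_j\E|\widetilde R_{j+1}|\le C(n^{1-\alpha}+n^{\alpha/2})=o(\sqrt n).
\end{equation}
In the same way, $\sum_j\E|M'_{j+1}|^2=o(n)$ and $\sum_j\E|M_{j+1}|^3=O(n)$. Also $\E|b_{n+1}|^2=o(n)$. Hence
\[
\sqrt n\,(\bar x_n-\xs)=n^{-1/2}\sum_jM_{j+1}+o_\PP(1)\quad\text{on }\Omega_{n_0}.
\]
Lemma~\ref{lem:ergodic} on dyadic intervals gives $n^{-1}\sum_j\Gamma_j\to\Sigma$ in $L^1$, and the third moments give the Lindeberg condition. By the martingale central limit theorem \cite[Corollary~3.1]{HH}, $n^{-1/2}\sum_jM_{j+1}$ converges stably to $\mathcal N(0,\Sigma)$. Since $\Sigma$ is deterministic, the limit is unchanged by conditioning on $\Omega_{n_0}$.

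\subsection{Consistency of the batch-means estimators}

Call $J_m:=[a_m,a_{m+1})$ a block, and let $L_m\asymp m^{\beta-1}$ be its length. Since $\beta-1>\alpha\beta$, we have $L_m/a_m^\alpha\to\infty$. For large $m$ we also have $J_m\subseteq[a_m,2a_m]$. Finitely many blocks contribute $o(1)$ to \eqref{eq:bm} on $\Omega_{n_0}$, so we discard the initial ones. Then $\sum_{i\in J_m}\E\Lambda_i\le CL_m$ by \eqref{eq:Lambda}.

Sums over $m$ below run over the blocks that meet $[1,n]$. Thus $\sum_mL_m\le Cn$ and $L:=\max_mL_m\asymp n^{1-1/\beta}$. Put $K_n:=L$ for OL and $K_n:=1$ for NOL. Each block contains at most $K_n$ elements of $E_n$, and $v_n\asymp nK_n$. Consequently, for nonnegative numbers $z_j$,
\begin{equation}\label{eq:count}
\frac1{v_n}\sum_{j\in E_n}z_j\le\frac Cn\sum_m\ \max_{j\in J_m\cap E_n}z_j .
\end{equation}

Let $Z_j:=\sum_{i=t_j}^jM_{i+1}$. By \eqref{eq:rep}, $\ell_j(c_j-\bar x_n)=Z_j+u_j$ on $\Omega_{n_0}$, where
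\[
u_j=(b_{t_j}-b_{j+1})+\sum_{i=t_j}^jM'_{i+1}+\sum_{i=t_j}^j\widetilde R_{i+1}-\ell_j(\bar x_n-\xs).
\]
We bound the contributions of these four terms to $v_n^{-1}\sum_{j\in E_n}|u_j|^2$. By \eqref{eq:count}, the first two have mean at most $Cn^{-1}\sum_m(a_m^\alpha+a_m^{-3\alpha/8}L_m)=o(1)$. By \eqref{eq:count} and \eqref{eq:R}, the third is at most $Cn^{-1}(\sum_{i\le n}|\widetilde R_{i+1}|)^2=o_\PP(1)$. The fourth is at most $CL|\bar x_n-\xs|^2=O_\PP(L/n)$. By the Cauchy--Schwarz inequality, it remains to show that $v_n^{-1}\sum_{j\in E_n}Z_j^{\otimes2}\to\Sigma$ in probability.

Let $V_j:=\sum_{i=t_j}^j\Gamma_i$. Lemma~\ref{lem:ergodic} and \eqref{eq:count} give
\[
\frac1{v_n}\sum_{j\in E_n}\E\|V_j-\ell_j\Sigma\|\le\frac Cn\sum_mo(L_m)=o(1).
\]
For fixed $n$, the variables $X_m:=\sum_{j\in J_m\cap E_n}(Z_j^{\otimes2}-V_j)$ are martingale differences for the filtration $(\F_{a_{m+1}})_m$. For $j\in J_m$, the inequalities of Burkholder and H\"older give
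\[
\E|Z_j|^3+\E\|V_j\|^{3/2}\le CL_m^{1/2}\sum_{i\in J_m}\E|M_{i+1}|^3\le CL_m^{3/2}.
\]
Hence $\E\|X_m\|^{3/2}\le C(K_nL_m)^{3/2}$. Burkholder's inequality and the subadditivity of $t\mapsto t^{3/4}$ now yield
\[
\E\Bigl\|\frac1{v_n}\sum_mX_m\Bigr\|^{3/2}\le\frac C{n^{3/2}}\sum_mL_m^{3/2}\le C(L/n)^{1/2}\to0 .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of the remaining results}\label{app:E}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The case $s=0$ follows from Proposition~\ref{prop:Sigma}. Let $s\ge1$ and $y\in\K^\circ$. Rotate the block $y_\N$ so that it is supported on an invertible upper left $s\times s$ sub-block $B$, and index the four sub-blocks by $11,12,21,22$. For a tangent vector $v$, the curve $z(t)=\Pi(y+tv)$ has velocity $v$ and normal acceleration at $t=0$. Its rank constraint reads $z_{22}=z_{21}z_{11}^{-1}z_{12}$. Hence $D^2\Pi(y)[v,v]$ is supported on the sub-block $22$, where it equals $2v_{21}B^{-1}v_{12}$. For $v=P_y\zeta$ this has mean zero, because $S=\nu I$. This is the minimality property of \cite{BCH,Kozhasov}.

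Since $P_yy=y$, we conclude that $\cL y=-\mu y$. The diffusion coefficient is bounded, so $e^{\mu t}\mathsf Y_t$ is a martingale. Thus $\phi(y)=y/\mu$ and $\Gamma(y)=\nu\mu^{-2}P_y$.

The maps $y_\N\mapsto O_1y_\N O_2^\top$, with $O_1$ and $O_2$ orthogonal, preserve $\cL$ and hence $\pi$. They act irreducibly on $\N$. The self-adjoint operator $\int P_y\,d\pi$ commutes with them and is the identity on $\T$, so it equals $P_\T+\theta P_\N$ for some scalar $\theta$. Its trace is $pq-(p-k)(q-k)=\dim\M$, which determines $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
The proofs of Lemmas~\ref{lem:chart}, \ref{lem:recursion}, and~\ref{lem:moments} and of Proposition~\ref{prop:local} apply with $\mathbf V=\mathbf U$ and with eigenvalues in place of singular values. They use neither Assumption~\ref{ass:spread} nor the symmetry of $\K$. In particular, \eqref{eq:Y} and \eqref{eq:eta} hold.

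Let $\lambda_j\ge0$ be the largest eigenvalue of $(Y_j)_\N$. Take a corresponding unit eigenvector $u$ in the span of the frame, and a unit vector $v$ orthogonal to that span. Put $\zeta':=u^\top\zeta_\N u$ and $\zeta'':=u^\top\zeta_\N v$. The compression of $(Y-\eps P\zeta)_\N$ to the span of $u$ and $v$ is
\[
\begin{pmatrix}\lambda_j-\eps\zeta'&-\eps\zeta''\\-\eps\zeta''&0\end{pmatrix}.
\]
Its largest eigenvalue is $\tau(\lambda_j-\eps\zeta',\eps\zeta'')$, where $\tau(t,b):=(t+\sqrt{t^2+4b^2})/2$. For $\lambda\ge0$ and real $a,b$,
\[
\tau(\lambda+a,b)^2\ge\lambda^2+2\lambda a+\tau(-|a|,b)^2 .
\]
Indeed, if $\lambda+a\ge0$, the left side is at least $(\lambda+a)^2+b^2$, and $\tau(-|a|,b)\le|b|$. Otherwise $\lambda^2+2\lambda a\le0$, and $\tau$ is nondecreasing in its first argument.

Since $S\succ0$, the variable $\zeta''$ is not almost surely zero. By compactness, $\E_j\tau(-|\zeta'|,\zeta'')^2\ge c>0$ uniformly over orthonormal pairs $(u,v)$. Weyl's inequality now gives
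\[
\lambda_{j+1}^2\ge\lambda_j^2-2\eps\lambda_j\zeta'+\eps^2\tau(-|\zeta'|,\zeta'')^2-2(\lambda_j+\eps|\zeta|)\,|H+\eps P\zeta| .
\]
Separating the conditional mean of the right side, we obtain
\[
\lambda_{j+1}^2-\lambda_j^2\ge\eps^2\bigl(c-C\ip Y\lambda_j-C\eps\ip Y\bigr)+\eps M''_{j+1},
\]
where the $M''_{j+1}$ are martingale differences with bounded variances. Sum over $n/2\le j<n$ and divide by $n\eps_n^2\to\infty$. This shows that $n^{-1}\sum_j\ip{Y_j}\lambda_j\ge c-o_\PP(1)$. Since $\lambda_j\le\ip{Y_j}$,
\[
\Bigl(\frac1n\sum_j\ip{Y_j}\lambda_j\Bigr)^2\le\Bigl(\frac1n\sum_j\lambda_j\Bigr)\Bigl(\frac1n\sum_j\ip{Y_j}^3\Bigr).
\]
The last factor is $O_\PP(1)$, so the reciprocal of $n^{-1}\sum_j\lambda_j$ is bounded in probability. On $\Omega_{n_0}$ we have $h(x_j)=\eps_j\tr(Y_j)_\N+O(|w_j|^2)$, and $0\le\lambda_j\le\tr(Y_j)_\N\le C|Y_j|$. This proves both bounds on $h(\bar x_n)$.

Finally, with $L\asymp n^{1-1/\beta}$ as before, the Cauchy--Schwarz inequality and \eqref{eq:count} give
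\[
\tr\widehat\Sigma_n\le\frac{CL}n\sum_{i=1}^n|x_i-\bar x_n|^2\le\frac{CL}n\sum_{i=1}^n|x_i-\xs|^2=O_\PP(Ln^{-\alpha}).
\]
Thus the interval \eqref{eq:ci} has length $o_\PP(n^{-\alpha/2})$, and its coverage tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Since $\Sigma\ne0$, the norm of a $\mathcal N(0,\Sigma)$ matrix has a continuous distribution function that is strictly increasing on $(0,\infty)$. By Theorem~\ref{thm:main}, $\hat q_n$ converges in probability to its $(1-\delta)$-quantile, which proves the claim for the ball. Under either condition on $h$, Proposition~\ref{prop:Sigma} gives $\ip{\nabla h(\xs),\Sigma\nabla h(\xs)}>0$. The claim for the interval follows from the delta method and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
The limit law follows from Chernoff's argument \cite{Chernoff}. Let $\check x_n$ be the unconstrained least-squares estimator, so that $\sqrt n(\check x_n-\xs)\xrightarrow{\rm d}\sqrt\nu Z$. Then $\hat x_n$ is a nearest point of $\bM$ to $\check x_n$ in the norm defined by $n^{-1}\sum_iX_i^{\otimes2}$, and this operator tends to $I$. By Lemma~\ref{lem:chart}(i), the sets $\sqrt n(\bM-\xs)$ converge to $\K$. The nearest point $\Pi Z$ is almost surely unique, so the limit is $\sqrt\nu\,\Pi Z$. Its support $\K$ is not an affine space, so it is not Gaussian.

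Write $a:=p-r$ and $b:=q-r$. Let $Q$ be the projector onto the span of the first $s$ rows of $Z_\N$. Then $Z_\N Q$ has rank $s$. The other rows are independent of $Q$, so $\E|Z_\N Q|^2=sb+(a-s)s$. Almost surely, the range of $Q$ is not invariant under $Z_\N^\top Z_\N$, because $s<\min\{a,b\}$. Hence $|Z_\N Q|^2<\sum_{i\le s}\sigma_i(Z_\N)^2$, and
\[
\E|\Pi Z|^2=\dim\T+\E\sum_{i\le s}\sigma_i(Z_\N)^2>pq-ab+s(a+b-s)=\dim\M .
\]
As $p=q\to\infty$, we have $\E\sigma_i(Z_\N)^2/p\to4$ for each fixed $i$, by the quarter-circle law and the standard Gaussian tail bound for $\sigma_1$. Also $\dim\T/p\to2r$ and $\dim\M/p\to2k$. The ratio therefore tends to $(2r+4s)/(2k)=2-r/k$.
\end{proof}

\end{document}
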